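\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathrm{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\as}{\operatorname{as}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Approximate spectral symmetry of multilevel symmetrized Toeplitz matrices with polylogarithmically many exceptions}
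\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_\bn[f]$ be the $k$-level Toeplitz matrix of order $N=n_1\cdots n_k$ generated by a function $f$ with real Fourier coefficients, and let $Y_\bn$ be the anti-identity matrix. The known distribution results show that the ordered eigenvalues $\lambda_j$ of $Y_\bn T_\bn[f]$ are approximately symmetric about zero, with $o(N)$ exceptions. We prove that, if $|f|\le1$ and $0<\eps\le1$, then $|\lambda_j+\lambda_{N+1-j}|\le\eps$ for all but $\E^{C/\eps}L$ indices $j$, where $L=\prod_i(2+\log n_i)$ and $C$ depends only on $k$. Up to the same tolerance and the same exceptions, the eigenvalues are therefore the singular values of $T_\bn[f]$ taken with alternating signs. For an arbitrary real $k$-level Hankel matrix of norm at most one, the number of exceptions is at most $L^{C/\eps}$. Both bounds hold for Hermitian blocks, with the block size as an additional factor. The factor $L$ in the first bound is optimal for small $\eps$. For $k\ge2$, the factor $\E^{C/\eps}$ is optimal in the block case, up to the value of $C$, and it cannot be replaced by a power of $1/\eps$ in the scalar case.
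\end{abstract}

\section{Introduction}

A real Toeplitz matrix becomes symmetric when the order of its rows is reversed. Pestana and Wathen \cite{PW} used this fact to solve nonsymmetric Toeplitz systems by MINRES, whose convergence bounds depend only on the eigenvalues, and Pestana \cite{P} developed the method in the multilevel setting. Reversing the rows does not change the singular values. The spectral question raised by the method is thus which singular values receive a plus sign and which a minus sign.

The answer is known to first order. If $f$ is integrable and has real Fourier coefficients, then $\{Y_\bn T_\bn[f]\}_\bn$ is distributed as $\pm|f|$. This was shown in \cite{FFHMS,MP1} for one level, and by Ferrari, Furci, and Serra-Capizzano \cite{FFS} and Mazza and Pestana \cite{MP2} for $k$ levels. Such a statement leaves $o(N)$ of the $N$ eigenvalues undescribed. Even for a trigonometric polynomial, the splitting in \cite{FFS} has a remainder of rank $O(N/n_1)$, the size of a face of the grid. Errors of this size are the familiar obstacle in the multilevel theory \cite{ST}. They are as numerous as the outliers created by the boundary, so the distribution results give no information on the signs of those outliers. The finer results that we know concern one level. The numbers of positive and negative eigenvalues differ by $o(n)$ if $f\neq0$ almost everywhere, and by $O(1)$ if $f$ is a trigonometric polynomial \cite{HMS}. For real even $f$, alternating sign relations are established in \cite{BEGMSV}.

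The purpose of this paper is to show that the symmetry holds far below the size of a face, and to find where it stops. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $Y_\bn T_\bn[f]$, where $f$ has real Fourier coefficients and $|f|\le1$. We prove that, for $0<\eps\le1$,
\begin{equation}\label{eq:intro}
\#\{j:\ |\lambda_j+\lambda_{N+1-j}|>\eps\}\ \le\ \E^{C/\eps}\prod_{i=1}^k(2+\log n_i),
\end{equation}
with $C$ depending only on $k$. No regularity is required, and $f$ may depend on $\bn$. For $n_1=\dots=n_k=n$ and fixed $\eps$, the bound is $O(\log^k n)$, whereas a face has $n^{k-1}$ points. A polylogarithmic bound, with an exponent depending on $\eps$, remains true if we only assume that the matrix has norm at most one. The logarithms in \eqref{eq:intro} cannot be removed, and for $k\geq2$ the dependence on $1/\eps$ is necessarily faster than polynomial.

Symmetry phenomena are also known for unilevel Hankel operators. The spectral multiplicities at $\lambda$ and $-\lambda$ differ by at most two \cite{MPT}, and the symmetry principle of Pushnitski and Yafaev \cite{PY} gives asymptotic symmetry for compact operators whose symbols are smooth near $\pm1$. For real positive semidefinite unilevel Hankel matrices, the bound $O(\log n\log(1/\eps))$ on the numerical rank \cite{BT} already gives an estimate of the type \eqref{eq:intro}.

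Our proof starts from an idea close to that of \cite{PY}. In each of the $k$ directions, the sign of the frequency anticommutes with $Y_\bn T_\bn[f]$ up to a boundary term. Each of these terms is large, and the main point is that a product containing one of them from every direction has few large singular values. For continuous symbols on the quarter-plane, the analogous compactness property goes back to Douglas and Howe \cite{DH}. For bounded measurable symbols we obtain it from the boundedness of the Riesz projection on functions with values in a Schatten class. We then combine the $k$ directions by means of Clifford matrices, a standard device in index theory (see \cite{LS} for its use with finite matrices).

Section \ref{sec:prel} contains the notation and the preliminary tools. In Section \ref{sec:main} we prove the main results, allowing Hermitian blocks, and deduce an alternating sign relation and a bound on the inertia. Section \ref{sec:further} treats outliers, preconditioning, and continuous generating functions. Section \ref{sec:ex} gives the examples that show sharpness, and Section \ref{sec:concl} contains conclusions and open problems.

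\section{Preliminaries on Toeplitz matrices}\label{sec:prel}

For $\bn=(n_1,\dots,n_k)\in\mathbb N^k$ we set
\[
N(\bn)=n_1\cdots n_k,\qquad L(\bn)=\prod_{i=1}^k(2+\log n_i).
\]
We write $\T=[-\pi,\pi]$, with normalized Lebesgue measure, and $\iota^2=-1$. The symbol $\|\cdot\|$ denotes the spectral norm and $\|\cdot\|_p$ the norm of the Schatten class $\mathcal S_p$. For $f:\T^k\to\C^{s\times s}$, we denote by $\|f\|_\infty$ the essential supremum of $\|f(\bt)\|$. The letters $C$ and $c$ stand for positive constants that depend only on $k$ and may change from line to line. (The letter $c$ is also used as an index in Section \ref{sec:ex}.)

The $k$-level block Toeplitz matrix generated by $f$ is
\[
T_\bn[f]=\big[\hat f_{\ba-\bb}\big]_{\ba,\bb=\mathbf 0}^{\bn-\mathbf 1},\qquad
\hat f_\bj=\int_{\T^k}f(\bt)\E^{-\iota\langle\bj,\bt\rangle}\,d\bt ,
\]
and it satisfies $\|T_\bn[f]\|\le\|f\|_\infty$. Let $Y_n$ be the anti-identity matrix of order $n$ and let $Y_\bn=Y_{n_1}\otimes\dots\otimes Y_{n_k}\otimes I_s$. Then
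\[
H_\bn[f]:=Y_\bn T_\bn[f]=\big[\hat f_{\bn-\mathbf 1-\ba-\bb}\big]_{\ba,\bb=\mathbf 0}^{\bn-\mathbf 1}
\]
is a $k$-level block Hankel matrix. It is Hermitian when the Fourier coefficients of $f$ are Hermitian, which for $s=1$ means real.

\begin{definition}
Let $A$ be Hermitian of order $d$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Its \emph{counting function} and its \emph{asymmetry} at tolerance $\eps>0$ are
\[
\nu(A,t)=\#\{j:\lambda_j>t\},\qquad \as_\eps(A)=\#\{j:|\lambda_j+\lambda_{d+1-j}|>\eps\}.
\]
\end{definition}

\begin{lemma}\label{lem:count}
Let $A$ be Hermitian of order $d$.
\begin{enumerate}
\item If $\|A\|\le\mu$ and $\nu(\pm A,t+\eps)\le\nu(\mp A,t)+r$ for both choices of sign and all real $t$, then $\as_{2\eps}(A)\le4\mu r/\eps$.
\item If $u>t$, then $\as_{u-t}(A)\ge\nu(A,u)-\nu(-A,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, we may take $r$ to be an integer. Put $\lambda_j=-\mu$ for $j>d$. The hypothesis with $t=-\lambda_{d+1-j}$ gives $\lambda_{j+r}\le-\lambda_{d+1-j}+\eps$, that is,
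\[
\lambda_j+\lambda_{d+1-j}\le(\lambda_j-\lambda_{j+r})+\eps,\qquad j=1,\dots,d.
\]
The terms in parentheses are nonnegative and their sum is at most $2\mu r$. Hence the left-hand side exceeds $2\eps$ for at most $2\mu r/\eps$ indices. The same argument applies to $-A$.

For the second item, if $\nu(-A,t)<j\le\nu(A,u)$, then $\lambda_j>u$ and $\lambda_{d+1-j}\ge-t$.
\end{proof}

The next lemma provides a generating function of moderate size for an arbitrary Toeplitz matrix. We use the Hilbert matrix $\mathcal H_n=[1/(a+b+1)]_{a,b=0}^{n-1}$, which is positive definite and has trace at most $1+\frac12\log n$.

\begin{lemma}\label{lem:symbol}
Let $T=[t_{\ba-\bb}]$ be a $k$-level block Toeplitz matrix, and let $f(\bt)=\sum_{\bj}t_\bj\E^{\iota\langle\bj,\bt\rangle}$, where the sum is over $|j_i|<n_i$. Then $T=T_\bn[f]$ and $\|f\|_\infty\le(3/2)^kL(\bn)\|T\|$.
\end{lemma}

\begin{proof}
The matrix $W_n=Y_n\mathcal H_n+\mathcal H_nY_n$ has entries $2n/(n^2-(a-b)^2)$ and trace norm at most $2+\log n$. With $W=W_{n_1}\otimes\dots\otimes W_{n_k}$, set
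\[
\tilde f(\bt)=\sum_{\ba,\bb}W_{\ba\bb}\,t_{\ba-\bb}\,\E^{\iota\langle\ba-\bb,\bt\rangle}
=\sum_\bj t_\bj\,\E^{\iota\langle\bj,\bt\rangle}\prod_{i=1}^k\frac{2n_i}{n_i+|j_i|}.
\]
A rank-one matrix $uv^T$ in place of $W$ would give a first sum of norm at most $\|u\|\|v\|\|T\|$. By the singular value decomposition, $\|\tilde f\|_\infty\le\|W\|_1\|T\|\le L(\bn)\|T\|$. Finally,
\[
\frac{n+|j|}{2n}=1-\frac12\Big(1-\frac{|j|}n\Big),
\]
so $f$ is obtained from $\tilde f$ by applying, in each variable, the identity minus one half of a Fej\'er mean. This operator has norm at most $3/2$ on $L^\infty$.
\end{proof}

We need two classical facts about Schatten classes. The first expresses their UMD property \cite{Bo,BGM}, and the second is complex interpolation. Both can be found in \cite[Chapters 2 and 5, Appendix D]{HNVW}.

\begin{theorem}\label{thm:tools}
Let $\mathcal S_p$ denote a Schatten class of operators between two separable Hilbert spaces.
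\begin{enumerate}
\item There is an absolute constant $c_0\ge1$ such that, for every interval $I\subset\mathbb Z$, the projection $\sum_a x_a\E^{\iota a\theta}\mapsto\sum_{a\in I}x_a\E^{\iota a\theta}$ has norm at most $c_0$ on $L^2(\T;\mathcal S_{4/3})$.
\item Let a linear map from $L^2(\T;\mathcal S_p)$ into a class $\mathcal S_p$, possibly on other Hilbert spaces, have norm at most $\alpha_1$ for $p=1$ and at most $\alpha_2$ for $p=2$. Then its norm for $p=4/3$ is at most $\sqrt{\alpha_1\alpha_2}$.
\end{enumerate}
\end{theorem}

Finally, we fix Hermitian matrices $\gamma_1,\dots,\gamma_k$ of order $2^k$ such that $\gamma_i\gamma_l+\gamma_l\gamma_i=2\delta_{il}I$. For instance, $\gamma_i$ can be the Kronecker product of $i-1$ copies of $\operatorname{diag}(1,-1)$, one copy of $Y_2$, and $k-i$ copies of $I_2$.

\section{Main results}\label{sec:main}

We first estimate products of boundary terms in Lemma \ref{lem:product}. We then compare two counting functions in Theorem \ref{thm:count}, and deduce the bound on the asymmetry in Theorem \ref{thm:main}.

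Fix $\bn$ and $q\ge1$, and let $\mathcal L=L^2(\T^k;\C^q)$. We write $\phi$ also for the operator of multiplication by a bounded function $\phi:\T^k\to\C^{q\times q}$. Let $P_i$ be the orthogonal projection onto the frequencies $\ba$ with $0\le a_i<n_i$, let $P=P_1\cdots P_k$, and set
\[
(R\xi)(\bt)=\E^{\iota\langle\bn-\mathbf 1,\bt\rangle}\xi(-\bt),\qquad
(\Sigma_i\xi)(\bt)=\sgn(\theta_i)\,\xi(\bt),\qquad
K_i=\Sigma_iP_i-P_i\Sigma_i .
\]
We identify matrices of order $qN(\bn)$ with operators on $P\mathcal L$, extended by zero. Then $T_\bn[\phi]=P\phi P$ and $Y_\bn=RP=PR$. Moreover,
\begin{equation}\label{eq:rel}
\Sigma_i^2=I,\qquad \Sigma_i\phi=\phi\Sigma_i,\qquad \Sigma_iR=-R\Sigma_i,\qquad \Sigma_iP-P\Sigma_i=K_i\prod_{l\ne i}P_l .
\end{equation}

The boundary term $K_i$ acts only on the variable $\theta_i$, as an operator $K_i^\circ$ on $L^2(\T)$. Since $K_i=(I-P_i)\Sigma_iP_i-P_i\Sigma_i(I-P_i)$, its norm is at most one. The $m$th Fourier coefficient of $\sgn\theta$ has modulus at most $2/(\pi|m|)$. There are $2\min(|m|,n_i)$ pairs of integers $(a,b)$ with $a-b=m$ and exactly one of $a,b$ in $[0,n_i)$. Hence
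\begin{equation}\label{eq:HS}
\|K_i^\circ\|\le1,\qquad \|K_i^\circ\|_2^2\le\frac{16}{\pi^2}\sum_{m\ge1}\frac{\min(m,n_i)}{m^2}\le2(2+\log n_i).
\end{equation}

We now introduce $k+1$ norms for a linear map $\Xi:\C^M\to\mathcal L$, that is, for a square integrable function on $\T^k$ with values in $\C^{q\times M}$. If $0\le j\le k$ and the first $j$ variables are frozen at $\mathbf x\in\T^j$, we obtain an operator $\Xi(\mathbf x,\cdot):\C^M\to L^2(\T^{k-j};\C^q)$.

\begin{definition}\label{def:norms}
For $0\le j\le k$, let
\[
\|\Xi\|_{(j)}=\Big(\int_{\T^j}\|\Xi(\mathbf x,\cdot)\|_{4/3}^2\,d\mathbf x\Big)^{1/2},
\]
so that $\|\Xi\|_{(0)}=\|\Xi\|_{4/3}$. For an operator $A$ on $\mathcal L$, let $\tn A$ be the least constant such that $\|A\Xi\|_{(j)}\le\tn A\,\|\Xi\|_{(j)}$ for all $j$, $M$, and $\Xi$. For $1\le i\le k$, let
\[
[Z]_i=\inf\Big\{\sum_l\tn{A_l}\,\tn{B_l}:\ Z=\sum_lA_lK_iB_l\Big\},
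\]
where the sums are finite and $\inf\emptyset=\infty$.
\end{definition}

Clearly $\tn\cdot$ is submultiplicative, $[\,\cdot\,]_i$ is subadditive, and $[AZB]_i\le\tn A\,[Z]_i\,\tn B$.

\begin{lemma}\label{lem:adm}
We have $\tn\phi\le\|\phi\|_\infty$, $\tn R\le1$, and $\tn{P_i}\le c_0$.
\end{lemma}

\begin{proof}
Fix $j$. The operator $(\phi\Xi)(\mathbf x,\cdot)$ is $\Xi(\mathbf x,\cdot)$ multiplied on the left by an operator of norm at most $\|\phi\|_\infty$. The operator $(R\Xi)(\mathbf x,\cdot)$ is $\Xi(-\mathbf x,\cdot)$ multiplied on the left by a unitary operator. If $i>j$, then $P_i$ multiplies $\Xi(\mathbf x,\cdot)$ on the left by an orthogonal projection. If $i\le j$, we apply the first item of Theorem \ref{thm:tools} in the variable $x_i$ and integrate over the other components of $\mathbf x$.
\end{proof}

The operators in Lemma \ref{lem:adm} are bounded for each of the $k+1$ norms. A boundary term instead leads from one norm to the next, at a logarithmic cost.

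\begin{lemma}\label{lem:step}
For $1\le j\le k$, we have $\|K_j\Xi\|_{(j-1)}\le\big(2(2+\log n_j)\big)^{1/4}\|\Xi\|_{(j)}$.
\end{lemma}

\begin{proof}
Let $\mathcal K=L^2(\T^{k-j};\C^q)$, and let $K^\circ_j(\cdot,\cdot)$ be the integral kernel of $K_j^\circ$. When the first $j-1$ variables are frozen, $K_j$ acts as the map
\[
L^2\big(\T;\mathcal S_p(\C^M,\mathcal K)\big)\to\mathcal S_p\big(\C^M,L^2(\T)\otimes\mathcal K\big),\qquad
\xi\mapsto\int_\T K_j^\circ(\cdot,y)\otimes\xi(y)\,dy .
\]
For $p=2$, both spaces coincide with $L^2(\T)\otimes\mathcal S_2(\C^M,\mathcal K)$, and the map is $K_j^\circ\otimes I$. Its norm is at most one. For $p=1$, the trace norm of the integrand equals $\|K_j^\circ(\cdot,y)\|_{L^2}\|\xi(y)\|_1$. By the Cauchy--Schwarz inequality, the map has norm at most $\|K_j^\circ\|_2$.

By the second item of Theorem \ref{thm:tools}, the norm for $p=4/3$ is at most $\|K_j^\circ\|_2^{1/2}$. We square this estimate, integrate over the frozen variables, and use \eqref{eq:HS}.
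\end{proof}

\begin{lemma}\label{lem:product}
Let $U=U_1U_2\cdots U_k$, where $[U_i]_i<\infty$ for every $i$. If $\|U\xi\|\ge\frac12\|\xi\|$ on a subspace of $\mathcal L$ of dimension $M$, then
\[
M\le2^{k+4}\,q\,L(\bn)\prod_{i=1}^k[U_i]_i^4 .
\]
\end{lemma}

\begin{proof}
Let $\Xi$ be an isometry of $\C^M$ onto the subspace. All $M$ singular values of $U\Xi$ are at least $1/2$, so $\|U\Xi\|_{(0)}\ge\frac12M^{3/4}$. On the other hand, Lemma \ref{lem:step} and Definition \ref{def:norms} give
\[
\|U_i\Xi'\|_{(i-1)}\le\big(2(2+\log n_i)\big)^{1/4}[U_i]_i\,\|\Xi'\|_{(i)}
\]
for every $\Xi'$. Applying this for $i=1,\dots,k$ in turn, we find
\[
\|U\Xi\|_{(0)}\le\big(2^kL(\bn)\big)^{1/4}\prod_i[U_i]_i\;\|\Xi\|_{(k)} .
\]
The matrix $\Xi(\bt)$ has rank at most $q$, so $\|\Xi(\bt)\|_{4/3}\le q^{1/4}\|\Xi(\bt)\|_2$. Hence $\|\Xi\|_{(k)}\le q^{1/4}M^{1/2}$, and the claim follows by comparing the two bounds.
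\end{proof}

In the following theorem we allow an additional Toeplitz term, which is needed for preconditioning.

\begin{theorem}\label{thm:count}
Let $f,g:\T^k\to\C^{s\times s}$ satisfy $\|f\|_\infty,\|g\|_\infty\le\Lambda$, where $\Lambda\ge1$. Suppose that $f$ has Hermitian Fourier coefficients and that $g$ has Hermitian values. Suppose also that
\[
A=T_\bn[g]+H_\bn[f],\qquad B=T_\bn[g]-H_\bn[f]
\]
have norm at most one. Then, for every real $t$ and every $0<\eps\le1$,
\[
\nu(A,t+\eps)\le\nu(B,t)+(2\Lambda)^{C/\eps}\,s\,L(\bn).
\]
\end{theorem}

\begin{proof}
Let $q=2^ks$. We replace $f,g$ by $f\otimes I_{2^k}$, $g\otimes I_{2^k}$, and we let the $\gamma_i$ act on the new factor. This multiplies both counting functions by $2^k$. Thus it suffices to prove, for the enlarged matrices, that
\[
M:=\nu(A,t+\eps)-\nu(B,t)\le(2\Lambda)^{C/\eps}\,q\,L(\bn).
\]
We assume $M>0$. From now on $I$ is the identity matrix, that is, the operator $P$.

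We call a quantity \emph{tame} if it is at most $(2\Lambda)^{C/\eps}$, and we write $X\equiv_iX'$ if $[X-X']_i$ is tame. Sums and products of a number of tame quantities depending only on $k$ are tame. In particular, the relation $\equiv_i$ is preserved when both sides are multiplied by an operator with tame norm $\tn\cdot$.

Put $\rho=1-1/(2k)$. Choose an integer $m\ge1$ such that $(1+\rho^m)^k\le5/4$, and let $\eta=1/(12km)$. These three numbers depend only on $k$.

\medskip\noindent\emph{Step 1: approximate intertwiners.}
Let
\[
J_i=\gamma_iP\Sigma_iP,\qquad D=\sum_{l=1}^kJ_l,\qquad D_i=D-J_i .
\]
The matrices $P\Sigma_iP$ act on different Kronecker factors, so they commute. The $J_i$ are therefore pairwise anticommuting Hermitian contractions, and
\begin{equation}\label{eq:D2}
D^2=\sum_lJ_l^2\le kI,\qquad D_i^2=\sum_{l\ne i}J_l^2\le(k-1)I .
\end{equation}
Lemma \ref{lem:adm} gives $\tn A,\tn B\le C\Lambda$ and $\tn I,\tn{J_i}\le C$.

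By \eqref{eq:rel}, moving $\Sigma_i$ across a factor $P$ produces only a term containing $K_i$. Moving it across $f$ or $g$ has no effect, and moving it across $R$ changes the sign. Consequently
\begin{equation}\label{eq:inter}
[I-J_i^2]_i\le C,\qquad [J_iA-BJ_i]_i\le C\Lambda,\qquad [AJ_i-J_iB]_i\le C\Lambda .
\end{equation}

\medskip\noindent\emph{Step 2: polynomial cutoffs.}
Let $a_0$ be equal to $0$ on $(-\infty,t+\eps/2]$ and to $1$ on $[t+\eps,\infty)$. Let $b_0$ be equal to $1$ on $(-\infty,t]$ and to $0$ on $[t+\eps/2,\infty)$. Both are taken linear on the remaining interval, so that $a_0b_0=0$ and the Lipschitz constants are $2/\eps$.

By Jackson's theorem, there are real polynomials $a,b$ of degree at most $C/\eps$ which, on $[-1,1]$, take values in $[0,1]$ and are within $\eta$ of $a_0,b_0$. (Approximate $\eta/2+(1-\eta)a_0$ within $\eta/2$, and likewise for $b_0$.) Then $0\le ab\le\eta$ on $[-1,1]$. Set
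\[
\mathsf a=a(A),\qquad \mathsf b=b(B),\qquad \mathsf c=a(B)b(B),
\]
so that $0\le\mathsf a,\mathsf b\le I$ and $\|\mathsf c\|\le\eta$.

By Bernstein's inequality, a polynomial of degree $r$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^r$ on the unit disc. The same bound then holds for its coefficients. It follows that $\tn{\mathsf a}$, $\tn{\mathsf b}$, $\tn{\mathsf c}$ are tame. The identity
\[
J_iA^r-B^rJ_i=\sum_{l=0}^{r-1}B^l(J_iA-BJ_i)A^{r-1-l}
\]
and \eqref{eq:inter} show that $J_ia(A)\equiv_ia(B)J_i$. Similarly $a(A)J_i\equiv_iJ_ia(B)$. Therefore
\begin{equation}\label{eq:abc}
\mathsf bJ_i\mathsf a\equiv_i\mathsf cJ_i,\qquad \mathsf aJ_i\mathsf b\equiv_iJ_i\mathsf c .
\end{equation}

\medskip\noindent\emph{Step 3: a contraction with $M$ eigenvalues close to one.}
Define
\[
Z_0=I-\frac1kD(I-\mathsf b)D,\qquad Z=\mathsf aZ_0\mathsf a .
\]
By \eqref{eq:D2}, both matrices lie between $0$ and $I$. Let $\mathcal E$ be the spectral subspace of $A$ for $(t+\eps,\infty)$, and let $\mathcal F$ be that of $B$ for $(t,\infty)$. The space
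\[
\mathcal W=\{\xi\in\mathcal E:\ D\xi\perp\mathcal F\}
\]
has dimension at least $M$.

Let $\xi\in\mathcal W$ be a unit vector. Since $I-\mathsf b\le\eta I$ on $\mathcal F^\perp$ and $\|D\xi\|^2\le k$, we have $\langle Z_0\xi,\xi\rangle\ge1-\eta$. Since $\|\mathsf a\xi-\xi\|\le\eta$, it follows that $\langle Z\xi,\xi\rangle\ge1-3\eta$. By the minimax principle, $Z$ has at least $M$ eigenvalues in $[1-3\eta,1]$. On the corresponding spectral subspace,
\begin{equation}\label{eq:lower}
\|Z^{km}\xi\|\ge(1-3\eta)^{km}\|\xi\|\ge\tfrac34\|\xi\| .
\end{equation}

\medskip\noindent\emph{Step 4: modulo any one direction, $Z$ is a strict contraction.}
Fix $i$. By \eqref{eq:D2},
\[
kZ_0=\sum_l(I-J_l^2)+D\mathsf bD,\qquad D\mathsf bD=D_i\mathsf bD_i+D\mathsf bJ_i+J_i\mathsf bD_i .
\]
By \eqref{eq:inter} and \eqref{eq:abc}, we get $Z\equiv_iZ_i$, where
\[
kZ_i=\mathsf a\Big(\sum_{l\ne i}(I-J_l^2)+D_i\mathsf bD_i\Big)\mathsf a+\mathsf aD\mathsf cJ_i+J_i\mathsf cD_i\mathsf a .
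\]
Since $0\le D_i\mathsf bD_i\le D_i^2=\sum_{l\ne i}J_l^2$, the matrix in the large parentheses lies between $0$ and $(k-1)I$. Each of the last two terms has norm at most $\eta\sqrt k$. Thus
\begin{equation}\label{eq:strict}
\|Z_i\|\le1-\frac1k+2\eta\le\rho .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Let $U_i=Z^m-Z_i^m$ and $U=U_1\cdots U_k$. The norms $\tn Z$ and $\tn{Z_i}$ are tame and $Z\equiv_iZ_i$. Hence $[U_i]_i$ is tame, by telescoping. Expanding the product and using $\|Z\|\le1$ and \eqref{eq:strict}, we obtain
\[
\|U-Z^{km}\|\le(1+\rho^m)^k-1\le\tfrac14 .
\]
In view of \eqref{eq:lower}, we have $\|U\xi\|\ge\frac12\|\xi\|$ on a subspace of dimension $M$. Lemma \ref{lem:product} gives the required bound on $M$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $k\ge1$ there is a constant $C$ such that the following hold for all $\bn\in\mathbb N^k$, $s\ge1$, and $0<\eps\le1$.
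\begin{enumerate}
\item If $f:\T^k\to\C^{s\times s}$ has Hermitian Fourier coefficients and $\|f\|_\infty\le1$, then
\[
\as_\eps\big(Y_\bn T_\bn[f]\big)\le\E^{C/\eps}\,s\,L(\bn).
\]
\item If $H=[h_{\ba+\bb}]_{\ba,\bb=\mathbf 0}^{\bn-\mathbf 1}$ is any $k$-level Hankel matrix with Hermitian blocks of order $s$ and $\|H\|\le1$, then
\[
\as_\eps(H)\le s\,L(\bn)^{C/\eps}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $H=H_\bn[f]$ has norm at most one and that $\|f\|_\infty\le\Lambda$, with $\Lambda\ge1$. We apply Theorem \ref{thm:count} to $f$ and to $-f$, with $g=0$ and tolerance $\eps/2$. By the first item of Lemma \ref{lem:count},
\[
\as_\eps(H)\le\frac8\eps\,(2\Lambda)^{2C/\eps}\,s\,L(\bn).
\]
The first claim is the case $\Lambda=1$. For the second, Lemma \ref{lem:symbol} applied to $T=Y_\bn H$ provides $f$, with Hermitian Fourier coefficients, and $\Lambda=(3/2)^kL(\bn)$. Since $L(\bn)\ge2^k$, we have $2\Lambda\le L(\bn)^3$. In both cases the remaining factors are absorbed by enlarging $C$.
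\end{proof}

As a consequence, the eigenvalues can be read off from the singular values. We denote by $n^+$ and $n^-$ the numbers of positive and negative eigenvalues.

\begin{corollary}\label{cor:alt}
Let $f:\T^k\to\C^{s\times s}$ have Hermitian Fourier coefficients and satisfy $\|f\|_\infty\le1$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H=Y_\bn T_\bn[f]$, and let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $T_\bn[f]$.
\begin{enumerate}
\item List the eigenvalues alternately from the two ends, $(\mu_1,\mu_2,\mu_3,\mu_4,\dots)=(\lambda_1,\lambda_d,\lambda_2,\lambda_{d-1},\dots)$. For $0<\eps\le1$, the inequality
\[
|\mu_j-(-1)^{j+1}\sigma_j|\le\eps
\]
holds for all but $\E^{C/\eps}sL(\bn)$ indices $j$.
\item If every nonzero singular value is at least $1/\kappa$, where $\kappa\ge1$, then
\[
|n^+(H)-n^-(H)|\le\E^{C\kappa}\,s\,L(\bn).
\]
\end{enumerate}
\end{corollary}

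\begin{proof}
The $\sigma_j$ are the moduli of the eigenvalues. Let $j\le d/2$, $\alpha=\lambda_j$, and $\beta=-\lambda_{d+1-j}$. At most $2j-2$ eigenvalues have modulus greater than $\max(\alpha,\beta)$, and at least $2j$ have modulus at least $\min(\alpha,\beta)$. Hence $\sigma_{2j-1}$ and $\sigma_{2j}$ lie between $\alpha$ and $\beta$, and the errors at the indices $2j-1$ and $2j$ are at most $|\lambda_j+\lambda_{d+1-j}|$. If $d$ is odd, the last error is at most $2|\lambda_{(d+1)/2}|$. So there are at most $\as_\eps(H)$ exceptions.

For the second claim, apply the second item of Lemma \ref{lem:count} to $\pm H$, with $u=1/(2\kappa)$ and $t=0$.
\end{proof}

\section{Further results and remarks}\label{sec:further}

A distribution result normalized by $N(\bn)$ does not see the outliers. Theorem \ref{thm:main} allows any normalization that dominates $L(\bn)$.

\begin{corollary}\label{cor:scales}
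Let $s$ be fixed, and let the functions $f_\bn:\T^k\to\C^{s\times s}$ have Hermitian Fourier coefficients and satisfy $\|f_\bn\|_\infty\le1$. Let $V\subset(0,\infty)$ be open. Suppose that, along a sequence of multi-indices, $w_\bn/L(\bn)\to\infty$ and the finite limit
\[
\varphi(F)=\lim\frac1{w_\bn}\sum_jF\big(\sigma_j(T_\bn[f_\bn])\big)
\]
exists for every $F\in C_c(V)$. Then, for both choices of sign and every $F\in C_c(V)$,
\[
\lim\frac1{w_\bn}\sum_jF\big(\pm\lambda_j(Y_\bn T_\bn[f_\bn])\big)=\frac12\varphi(F).
\]
\end{corollary}

\begin{proof}
Extend $F$ by zero, and let $\omega_F$ be its modulus of continuity. The two sums add up to $\sum_jF(\sigma_j)$, and their difference is $\sum_j\big(F(\lambda_j)-F(-\lambda_{d+1-j})\big)$. For fixed $\eps$, the indices counted by $\as_\eps$ contribute $O(L(\bn))=o(w_\bn)$ to the difference.

Every other term is at most $\omega_F(\eps)$ in modulus, and it vanishes unless $\lambda_j$ is within $\eps$ of the support of $F$. For all small $\eps$, these $\lambda_j$ lie in one compact subset of $V$, so their number is $O(w_\bn)$ uniformly in $\eps$. We divide by $w_\bn$, pass to the limit, and let $\eps\to0$.
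\end{proof}

For a fixed bounded $f$, the choice $w_\bn=N(\bn)$ and $V=(0,\infty)$, together with the singular value distribution of $\{T_\bn[f]\}_\bn$, recovers the theorem of \cite{FFS,MP2}. When $n_1=\dots=n_k=n$, one may also take $w_\bn=n^{k-1},\dots,n$ and a set $V$ outside the range of $|f|$. Thus, whenever the outlying singular values have a limit distribution at one of these scales, they split evenly between the two signs.

The symmetry also survives well-conditioned Toeplitz preconditioning.

\begin{corollary}\label{cor:prec}
Let $f,g:\T^k\to\C^{s\times s}$, where $f$ has Hermitian Fourier coefficients and $g$ has Hermitian values. Suppose that $\|f\|_\infty,\|g\|_\infty\le\kappa$ and $Q=T_\bn[g]\ge I$. Then the matrix $G=Q^{-1/2}Y_\bn T_\bn[f]Q^{-1/2}$, which is similar to $Q^{-1}Y_\bn T_\bn[f]$, satisfies
\[
\as_\eps(G)\le\E^{C\kappa^2/\eps}\,s\,L(\bn),\qquad 0<\eps\le1.
\]
\end{corollary}

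\begin{proof}
Put $H=H_\bn[f]$, and note that $\kappa\ge1$ and $\|G\|\le\kappa$. Let $|t|\le\kappa$. We use Sylvester's law of inertia, the inequality $Q\ge I$, and Theorem \ref{thm:count} for the functions $f/(2\kappa^2)$ and $-tg/(2\kappa^2)$. With $r=\E^{C\kappa^2/\eps}sL(\bn)$, this gives
\[
\nu(G,t+\eps)=\nu\big(H-(t+\eps)Q,0\big)\le\nu(H-tQ,\eps)\le\nu(-H-tQ,0)+r=\nu(-G,t)+r .
\]
For $|t|>\kappa$ the inequality between the outer terms is trivial. The same holds for $-G$, and Lemma \ref{lem:count} applies.
\end{proof}

For a fixed continuous generating function the logarithms disappear. Here the position operators can replace the $J_i$, as in \cite{LS}, and no Schatten estimate is needed.

\begin{proposition}\label{prop:cont}
Let $f:\T^k\to\C^{s\times s}$ be continuous and periodic, with Hermitian Fourier coefficients. Then $\sup_\bn\as_\eps(H_\bn[f])<\infty$ for every $\eps>0$. If $f$ is of class $C^1$ and $\mu=\sum_i\|\partial_if\|_\infty$, then for every real $t$
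\[
\nu(H_\bn[f],t+\eps)\le\nu(-H_\bn[f],t)+s\,(1+2\mu/\eps)^k .
\]
\end{proposition}

\begin{proof}
Let $f$ be of class $C^1$, and let $X_i$ be the diagonal matrix with entries $a_i-(n_i-1)/2$. Then $X_iY_\bn=-Y_\bn X_i$ and $X_iT_\bn[f]-T_\bn[f]X_i=T_\bn[-\iota\partial_if]$. With $H=H_\bn[f]\otimes I_{2^k}$ and $D=\sum_iX_i\otimes\gamma_i$, we get $\|HD+DH\|\le\mu$ and $D^2=\sum_iX_i^2\otimes I$.

Define $\mathcal E$, $\mathcal F$, $\mathcal W$ as in Step 3 above, with $A=H$ and $B=-H$. Let $G:\mathcal E\to\mathcal F^\perp$ be the corresponding block of $D$. It solves $H_1G+GH_2=G'$, where $H_1=H|_{\mathcal F^\perp}\ge-t$, $H_2=H|_{\mathcal E}\ge t+\eps$, and $\|G'\|\le\mu$. Therefore
\[
G=\int_0^\infty\E^{-\tau H_1}G'\E^{-\tau H_2}\,d\tau,\qquad \|G\|\le\mu/\eps .
\]
Thus $\|D\xi\|\le(\mu/\eps)\|\xi\|$ on $\mathcal W$. The matrix $D^2$ has at most $2^ks(1+2\mu/\eps)^k$ eigenvalues not exceeding $(\mu/\eps)^2$. This bounds $\dim\mathcal W$, and division by $2^k$ proves the inequality.

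If $f$ is only continuous, take a Fej\'er mean $f_1$ with $\|f-f_1\|_\infty\le\eps/4$. By Weyl's inequality, $\as_\eps(H_\bn[f])\le\as_{\eps/2}(H_\bn[f_1])$. The latter is bounded by what we have just proved and by Lemma \ref{lem:count}.
\end{proof}

\section{Examples}\label{sec:ex}

In this section we show that the first bound of Theorem \ref{thm:main} is sharp, in the following sense.
\begin{itemize}
\item Example \ref{ex:hilbert}: the factor $sL(\bn)$ is necessary for every $\bn$, when $\eps$ is small.
\item Example \ref{ex:fold}: for $k=2$ and matrix-valued $f$, the factor $\E^{C/\eps}$ cannot be replaced by $\E^{o(1/\eps)}$.
\item Example \ref{ex:scalar}: for $k=2$ and scalar $f$, it cannot be replaced by a power of $1/\eps$.
\end{itemize}
The generating functions depend on $\bn$, as the theorem allows. The last two examples extend to $k>2$ by taking $n_3=\dots=n_k=1$.

\begin{example}\label{ex:hilbert}
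The periodic function $f_n(\theta)=-\iota\E^{\iota n\theta}(\pi-\theta)$, $0<\theta<2\pi$, has Fourier coefficients $1/(n-j)$ for $j\ne n$, and $0$ for $j=n$. Hence $H_n[f_n]=\mathcal H_n$. Let
\[
f=\pi^{-k}f_{n_1}\otimes\dots\otimes f_{n_k}\otimes I_s,\qquad H=H_\bn[f].
\]
Then $\|f\|_\infty=1$ and $0\le H\le I$. Since $\tr\mathcal H_n^2\ge\sum_{j=1}^n1/j\ge(2+\log n)/3$, we have
\[
(3\pi^2)^{-k}sL(\bn)\le\tr H^2\le\nu(H,\eps)+\eps\tr H\le\nu(H,\eps)+\eps\,\pi^{-k}sL(\bn).
\]
As $H$ has no negative eigenvalues, it follows that
\[
\as_\eps(H)\ge\tfrac12(3\pi^2)^{-k}sL(\bn)\qquad\text{for }\ \eps\le\tfrac12(3\pi)^{-k}.
\]
\end{example}

For the remaining examples, we work on a square grid $[0,n)^2\cap\mathbb Z^2$. A \emph{corner rectangle} is a product of two integer intervals, each of which is an initial or a final segment of $[0,n)$. For such a rectangle $Q$, let $\rho_Q$ be the matrix that reflects the points of $Q$ in its center and annihilates all other points. If $\bp$ is twice the center, then
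\[
\rho_Q=[\delta_{\ba+\bb,\bp}]_{\ba,\bb}=H_\bn\big[\E^{\iota\langle\bn-\mathbf 1-\bp,\bt\rangle}\big].
\]
So $\rho_Q$ is a two-level Hankel matrix whose generating function has modulus one.

\begin{example}\label{ex:fold}
Let $m$ be odd, $n=2^m$, $\bn=(n,n)$, and $s=9m$. We construct $f:\T^2\to\C^{s\times s}$, with real symmetric Fourier coefficients and $\|f\|_\infty\le1$, such that
\begin{equation}\label{eq:fold}
\as_{1/(36m)}(H_\bn[f])\ge2^m .
\end{equation}
Since $sL(\bn)=O(m^3)$, this proves the second claim above. The idea is to fold a row of the grid into a column with an odd number of reflections, and to unfold it with an even number.

\medskip\noindent\emph{The folds.}
For $0\le l\le m$, let $\Omega_l=[0,2^{m-l})\times[0,2^l)$. Fix $1\le l\le m$, put $w=2^{m-l}$ and $h=2^{l-1}$, and consider the corner rectangles
\[
\begin{array}{lll}
Q_0=[0,w)\times[0,h), & Q_1=[w,n)\times[0,h), & Q_2=[n-w,n)\times[0,h),\\[2pt]
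Q_3=[n-w,n)\times[0,n),\quad & Q_4=[0,n)\times[n-h,n),\quad & Q_5=[0,w)\times[h,n).
\end{array}
\]
Each of $Q_1,\dots,Q_5$ is disjoint from $Q_0$. Hence $g_i=\rho_{Q_0}+\rho_{Q_i}$ is the matrix of an involution of $Q_0\cup Q_i$, for $i=1,\dots,5$.

The rectangle $\Omega_{l-1}$ consists of $Q_0$ and $Q_0+(w,0)$. Every $g_i$ reflects the first half in place. As for the second half, $g_1$ moves it to $Q_2$ and $g_2$ reflects it there. Then $g_3$ moves it to $[n-w,n)\times[n-h,n)$, $g_4$ moves it to $[0,w)\times[n-h,n)$, and $g_5$ moves it to $Q_0+(0,h)$. Therefore $F_l=g_5g_4g_3g_1$ and $\tilde F_l=g_5g_4g_3g_2g_1$ are bijections from $\Omega_{l-1}$ onto $\Omega_l$. An even number of point reflections is a translation, and an odd number is a point reflection. Thus, for $(x,y)\in Q_0$ and $\beta\in\{0,1\}$,
\[
F_l(\beta w+x,y)=(x,\ \beta h+y),\qquad
\tilde F_l(\beta w+x,y)=(w-1-x,\ \beta h+h-1-y).
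\]

A point of $\Omega_l$ is described by $m$ binary digits. The map $F_l$ transfers the leading digit $\beta$ of the first coordinate to the leading position of the second. The map $\tilde F_l$ does the same and complements the other $m-1$ digits. Each digit is transferred exactly once as $l$ runs from $1$ to $m$. So the map
\[
F_1^{-1}\cdots F_m^{-1}\,\tilde F_m\cdots\tilde F_1
\]
complements each digit $m-1$ times, and it is the identity on $\Omega_0$. We write it as a product $G_s\cdots G_1$ of $s=9m$ of the involutions above. The domain of $G_1$ is exactly the row $\Omega_0$.

\medskip\noindent\emph{The matrix.}
Let $e_1,\dots,e_s$ be the canonical basis of $\C^s$, with indices taken modulo $s$, and set
\[
H_\star=\sum_{c=1}^sG_c\otimes(e_ce_{c+1}^T+e_{c+1}e_c^T).
\]
Then $H_\star=H_\bn[f_\star]$, where $f_\star$ has real symmetric Fourier coefficients. Each row and each column of $f_\star(\bt)$ has at most two nonzero entries, of modulus at most $2$. Hence $\|f_\star\|_\infty\le4$.

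The matrix $H_\star$ is the adjacency matrix of the graph that joins $(\ba,c)$ to $(G_c\ba,c+1)$ whenever $G_c\ba$ is defined. A vertex in layer $c$ has at most one neighbor in each of the layers $c\pm1$. The $n$ vertices $(\ba,1)$ with $\ba\in\Omega_0$ lie on $n$ disjoint cycles of length $s$, and these cycles contain all the edges between layers $1$ and $2$. Every other component is therefore a path with at most $s$ vertices.

A path with $v$ vertices has the symmetric spectrum $2\cos(\pi j/(v+1))$, $1\le j\le v$. The cycle has the eigenvalues $2\cos(2\pi j/s)$, $1\le j\le s$. These are nonzero and odd in number, so the cycle has $n^+\ne n^-$. In both cases the nonzero eigenvalues have modulus at least $2\sin(\pi/(2s+2))>1/s$. Consequently, for a suitable sign $\tau\in\{1,-1\}$,
\begin{equation}\label{eq:star}
\nu(\tau H_\star,1/s)\ge\nu(-\tau H_\star,0)+2^m .
\end{equation}
By Lemma \ref{lem:count}, the function $f=\tau f_\star/4$ satisfies \eqref{eq:fold}. It also shows that the exponential dependence on $\kappa$ in Corollary \ref{cor:alt} is necessary.
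\end{example}

For $\bn=(n,n)$ and blocks of order $O(\log n)$, the tolerance $1/\log n$ is thus a threshold. If $\eps\log n\to\infty$, there are $n^{o(1)}$ exceptions by Theorem \ref{thm:main}. If $\eps$ is a small multiple of $1/\log n$, there can be $n$ exceptions, as many as the points of a face.

To pass to scalar functions we use the following perturbation lemma.

\begin{lemma}\label{lem:penalty}
Let $\Gamma$ and $B$ be Hermitian, with $\Gamma^3=\Gamma$, $\tr\Gamma=0$, and $\|B\|\le b$. Suppose that the compression $B_0$ of $B$ to $\ker\Gamma$ satisfies $\nu(B_0,u)\ge\nu(-B_0,t)+r$, where $0\le t<u\le b$. Let $\delta=(u-t)/(8b^2)$ and $A=\Gamma+\delta B$. Then $\delta b\le1/8$, and there are $0\le t'<u'\le1/8$ such that
\[
\nu(A,u')\ge\nu(-A,t')+r,\qquad u'-t'=\frac{(u-t)^2}{16b^2}.
\]
\end{lemma}

\begin{proof}
Put $\eta=(u-t)/4=2\delta b^2$, $u'=\delta(u-\eta)$, and $t'=\delta(t+\eta)$. Let $0\le\mu\le1/8$. The compression of $\pm A-\mu I$ to the range of $\Gamma$ is within $1/4$ of that of $\pm\Gamma$. So it has $p=\frac12\operatorname{rank}\Gamma$ positive eigenvalues, and its inverse has norm at most $2$. Its Schur complement is within $2\delta^2b^2=\delta\eta$ of $\pm\delta B_0-\mu I$. By the additivity of inertia,
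\[
\nu(A,u')\ge p+\nu(B_0,u),\qquad \nu(-A,t')\le p+\nu(-B_0,t). \qedhere
\]
\end{proof}

\begin{example}\label{ex:scalar}
We keep the notation of Example \ref{ex:fold}. We construct a scalar function $f$, with real Fourier coefficients and $\|f\|_\infty\le1$, and a size $n'=O(m^32^m)$ such that
\begin{equation}\label{eq:scalar}
\as_\eps\big(H_{(n',n')}[f]\big)\ge2^m\qquad\text{for some }\eps\ge c\,m^{-14}.
\end{equation}
Since $L(n',n')=O(m^2)$, this proves the third claim above.

Let $z_c=2c+2(2s+1)c^2$ for $0\le c\le s$. These numbers are even. The sum $z_c+z_{c'}$ determines $c+c'$ and $c^2+c'^2$, and hence the pair $\{c,c'\}$. Let $n'=(z_s+1)n$, and divide $[0,n')^2$ into the cells
\[
\mathcal C_{x,y}=(xn,yn)+[0,n)^2,\qquad 0\le x,y\le z_s .
\]
Let $\mathcal D_1$ be the union of the cells with $xy=0$. Let $\mathcal D_2\subset\mathcal D_1$ be the union of the cells $\mathcal C_{z_c,0}$ and $\mathcal C_{0,z_c}$, $0\le c\le s$. We define three scalar Hankel matrices on the large grid.
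\begin{itemize}
\item $\Gamma_1=\rho_{[n,n')^2}$. It satisfies $\Gamma_1^3=\Gamma_1$, and its kernel consists of the vectors supported in $\mathcal D_1$. Its trace is zero because $n'-n$ is even.

\item $\Gamma_2=\sum_x\rho_{[0,(x+1)n)^2}$, where $x$ ranges over $\{1,\dots,z_s\}\setminus\{z_1,\dots,z_s\}$. The compression of the $x$th term to $\mathcal D_1$ exchanges $\mathcal C_{x,0}$ and $\mathcal C_{0,x}$ and vanishes elsewhere. So the compression of $\Gamma_2$ to $\mathcal D_1$ equals its own cube and has trace zero, and its kernel consists of the vectors supported in $\mathcal D_2$.

\item $B$ is the sum of $2s$ matrices. For $1\le c\le s$, each of the two terms $[\delta_{\ba+\bb,\bp}]$ of $G_c$ contributes $\tau[\delta_{\ba+\bb,\bp'}]$, with $\bp'=\bp+((z_c+z_{c+1})n,0)$ and $z_{s+1}:=z_1$.
\end{itemize}
If $\ba\in\mathcal C_{x,y}$ and $\bb\in\mathcal C_{x',y'}$, then $\ba+\bb$ lies in $((x+x')n,(y+y')n)+[0,2n-2]^2$. For even indices, these windows are equal or disjoint. By the choice of the $z_c$, the only nonzero blocks of $B$ between cells of $\mathcal D_2$ are the blocks $\tau G_c$ between $\mathcal C_{z_c,0}$ and $\mathcal C_{z_{c+1},0}$. Hence, up to a permutation, the compression of $B$ to $\mathcal D_2$ is $\tau H_\star\oplus0$.

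Starting from \eqref{eq:star}, we apply Lemma \ref{lem:penalty} to the compressions of $\Gamma_2$ and $B$ to $\mathcal D_1$, with $b=2s$. We obtain a number $\delta_2$ and two thresholds at distance $1/(64s^4)$. The matrix $B'=\Gamma_2+\delta_2B$ has a generating function bounded by $z_s+1=O(s^3)$.

We apply the lemma again, to $\Gamma_1$ and $B'$, with $b=z_s+1$. The resulting Hankel matrix $A=\Gamma_1+\delta_1B'$ has a generating function bounded by $9/8$. It satisfies $\nu(A,u)\ge\nu(-A,t)+2^m$, where $u-t=(64s^4)^{-2}/(16(z_s+1)^2)$ is of order $m^{-14}$. Multiplying by $8/9$ and using Lemma \ref{lem:count}, we obtain \eqref{eq:scalar}.
\end{example}

\section{Conclusions}\label{sec:concl}

We have shown that the spectrum of a symmetrized $k$-level Toeplitz matrix with real Fourier coefficients and $|f|\le1$ is symmetric within a tolerance $\eps$, apart from at most $\E^{C/\eps}\prod_i(2+\log n_i)$ eigenvalues. At any fixed tolerance, the eigenvalue problem is thereby reduced to the singular value problem, with a number of exceptions of optimal order. This includes the outliers, which the distribution results do not reach.

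Three questions remain open.
\begin{enumerate}
\item We do not know whether the bound $L(\bn)^{C/\eps}$ in the second item of Theorem \ref{thm:main} can be reduced to $C_\eps L(\bn)$ for all $k$. A counterexample to Nehari's theorem in several variables has been announced in \cite{LPR}, so one should not expect to obtain this by choosing a uniformly bounded generating function.
\item For scalar functions and $k\ge2$, the best dependence on the tolerance lies between $\exp(c\,\eps^{-1/14})$ and $\exp(C/\eps)$. The correct exponent is unknown.
\item Our tolerance is absolute, and Corollary \ref{cor:prec} requires a well-conditioned preconditioner. A version for preconditioners whose generating functions have zeros would cover the ill-conditioned problems considered in \cite{P,MP2}.
\end{enumerate}

\end{document}
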